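# The price of fresh samples: a sharp worst-case lower bound for online Sinkhorn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Sinkhorn estimates entropic optimal transport potentials by drawing fresh samples at each iteration. We determine its worst-case sample complexity at small regularization $\varepsilon$, for Lipschitz costs with values in $[0,1]$. To reach accuracy $\varepsilon$ in variation norm, it needs $e^{3/\varepsilon}$ samples under every data-independent choice of step-sizes and batch-sizes, with or without averaging. One schedule attains this count. Batch Sinkhorn needs only $e^{2/\varepsilon}$ samples, which is minimax optimal. These counts hold up to factors polynomial in $1/\varepsilon$ and in the dimension. The hard instances depend on $\varepsilon$ and fit in dimension $O(1/\varepsilon)$ for the sup-norm cost. At a fixed accuracy $\delta<1/4$, the lower bound becomes $e^{(3-6\delta-o(1))/\varepsilon}$.

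---

There are two natural ways to run Sinkhorn's algorithm on distributions known only through samples. The batch method draws one sample and iterates on it (Cuturi, 2013). The online method of Mensch and Peyré (2020) draws a new mini-batch at each iteration and adds it to a kernel expansion of the scaling functions. A sample receives its weight on arrival, and that weight is afterwards only discounted.

Mensch and Peyré bound the error of the online potentials in variation norm, with a constant that they report to grow like $\exp(2/\varepsilon)$. They leave the refinement of this constant open. The method has many parameters, so one may hope that good tuning, followed by averaging, makes it as sample-efficient as the batch method.

We show that this fails in the worst case. There are problems that batch Sinkhorn solves with $N$ samples and on which online Sinkhorn needs about $N^{3/2}$, whatever schedule is fixed in advance. Noticing rare matches between the two distributions requires a long memory, while transmitting their effect to the potentials requires renewing that memory many times.

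**Contributions.** Costs are Lipschitz and take values in $[0,1]$.

- We construct two transport problems with very different potentials, on which online Sinkhorn behaves almost identically for nearly $e^{3/\varepsilon}$ samples (Proposition 1). This covers all data-independent schedules and averaging weights. It survives almost as many subsequent full Sinkhorn iterations as a cold start would need.
- We prove a matching upper bound. A suitable schedule has error $\varepsilon e^{3/(2\varepsilon)}/\sqrt N$, up to logarithms of $N$ and of a covering number, once this bound is below $\varepsilon$ (Proposition 2).
- In the same sense, batch Sinkhorn has error $\varepsilon e^{1/\varepsilon}/\sqrt N$, and no estimator does better in the worst case (Propositions 3 and 4).

**Notations.** We write $\|h\|_{\rm var}=\max h-\min h$ and $M=e^{1/\varepsilon}$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

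## 1 Related work

**Online Sinkhorn.** Mensch and Peyré (2020, Proposition 4) state a rate close to $1/N$. Wang, Poon and Shardlow (2023) found an error in its proof and obtained rates approaching $N^{-1/2}$ for polynomial schedules at fixed $\varepsilon$. Both works give upper bounds. We know of no earlier lower bound separating the online method from the batch method.

**Estimating potentials.** Rigollet and Stromme (2022) prove dimension-free parametric rates for batch Sinkhorn, with exponential constants that they do not optimize. The closest result to Proposition 3 is due to Belomestny (2026), whose general variation-norm bound has a constant of order $\varepsilon e^{5/\varepsilon}$ in our normalization. We lower the exponent from $5$ to the optimal value $1$, at the price of logarithmic factors. He also gives a two-point lower bound $\varepsilon/\sqrt N$ for costs of oscillation $O(\varepsilon)$. Proposition 4 is the same kind of argument for a cost of oscillation one.

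Polynomial dependence on $1/\varepsilon$ is possible under further assumptions (Belomestny, 2026; González-Sanz, Nutz and Stromme, 2026). It also holds for the transport cost and plan in fixed dimension (Leung, Okada and Wong, 2026).

**Stochastic approximation.** The last iterate of SGD can lose a condition-number factor (Ge et al., 2019), a loss that averaging removes asymptotically (Polyak and Juditsky, 1992). Closest in spirit to our result, Li et al. (2024) show that plain Q-learning misses the minimax sample complexity by one factor of the effective horizon. Here $M$ plays the role of the horizon. Their loss comes from over-estimating a maximum, whereas ours comes from missed coincidences between samples.

## 2 Background: online and batch Sinkhorn

We work under the following assumption throughout.

**Assumption 1.** The metric space $\mathcal X$ is compact. The cost $C:\mathcal X^2\to[0,1]$ is symmetric and $L$-Lipschitz in each variable. The regularization satisfies $0<\varepsilon\le1/3$.

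**Potentials.** Let $K=e^{-C/\varepsilon}$, so that $1/M\le K\le1$. For a probability measure $\rho$, the soft $C$-transform is
$$T_\rho h=-\varepsilon\log\int K(\cdot,y)\,e^{h(y)/\varepsilon}\,d\rho(y).$$
The potentials of $(\alpha,\beta)$ solve $f^\star=T_\beta g^\star$ and $g^\star=T_\alpha f^\star$ on $\mathcal X$. They are unique up to $(f^\star+c,g^\star-c)$. The optimal plan has density $e^{(f^\star\oplus g^\star-C)/\varepsilon}$ with respect to $\alpha\otimes\beta$. Accuracy $\varepsilon$ on the potentials therefore determines this density up to a constant factor.

**Batch Sinkhorn.** All samples are independent. The batch estimator is the pair of potentials of the empirical measures built from $N$ samples of each marginal. A *full iteration* updates each potential once by the empirical soft $C$-transform, either simultaneously or in turn.

**Online Sinkhorn.** A *schedule* is a deterministic sequence of step-sizes $\eta_t\in[0,1]$ and batch-sizes $n_t\ge1$, for $0\le t<T$. Starting from $u_0=v_0=1$, step $t$ draws fresh points $x_j\sim\alpha$ and $y_j\sim\beta$, and sets
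$$
u_{t+1}=(1-\eta_t)u_t+\frac{\eta_t}{n_t}\sum_{j=1}^{n_t}\frac{K(\cdot,y_j)}{v_t(y_j)},\qquad
v_{t+1}=(1-\eta_t)v_t+\frac{\eta_t}{n_t}\sum_{j=1}^{n_t}\frac{K(x_j,\cdot)}{u_t(x_j)}. \tag{1}
$$
The estimates are $\hat f_t=-\varepsilon\log u_t$ and $\hat g_t=-\varepsilon\log v_t$. This is Algorithm 1 of Mensch and Peyré (2020), started from zero potentials.

**Refinements.** An *online estimator with budget $(N,k)$* has three stages.

1. Run (1) with any schedule such that $\sum_t n_t\le N$.
2. Take any deterministic convex combination of the pairs $(u_t,v_t)$, or of the pairs $(\hat f_t,\hat g_t)$.
3. Perform at most $k$ full iterations on all the samples drawn.

This includes the last iterate, Polyak–Ruppert averaging, a final soft $C$-transform, and the use of online Sinkhorn as a warmup.

## 3 Hard instances for sample streams

Fix $\delta\in(0,1/4]$ and set
$$\kappa=e^{-1/\varepsilon},\qquad q=e^{-(1-\delta)/\varepsilon},\qquad R=\frac{\kappa}{q^2}=e^{(1-2\delta)/\varepsilon},\qquad \mu=\frac1{72R}.$$
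Let $m$ be an integer with $1\le m\le72R$.

**The space.** There are two *heavy* points, $1$ and $2$, and two disjoint sets $I,I'$ of $m$ *light* points each. The distance between a heavy point and a light point is $1-\delta$. All other nonzero distances equal $1$. The cost is this distance.

**The marginals.** Let $a_\pm=\frac{1-\mu}2\pm\frac\mu4$, and note that $a_\pm\ge1/3$. The measures are given by the following table, where light mass is spread uniformly.

| | point $1$ | point $2$ | $I$ | $I'$ |
|---|---|---|---|---|
| $\alpha$ | $a_+$ | $a_-$ | $\mu$ | $0$ |
| $\beta^{=}$ | $a_-$ | $a_+$ | $\mu$ | $0$ |
| $\beta^{\ne}$ | $a_-$ | $a_+$ | $0$ | $\mu$ |

**Standard costs.** If $m\le2^{d-3}$, the space embeds in $[0,1]^d$ with cost $\|x-y\|_\infty$. Put the light points at $(\omega,0,\frac12)$ for distinct $\omega\in\{0,1\}^{d-2}$. Put the heavy points at $(\frac12,\dots,\frac12,1-\delta,0)$ and $(\frac12,\dots,\frac12,1-\delta,1)$.

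The cost is also a squared Euclidean distance in dimension $2m+2$. For an orthonormal basis $e,e',e_1,\dots,e_{2m}$, use the light points $e_i/\sqrt2$ and the heavy points $\pm e/2+\sqrt{1/4-\delta}\,e'$.

**Intuition.** The excess mass at point $1$ must be balanced against the deficit at point $2$. With $\beta^{\ne}$, the light points relay it cheaply. With $\beta^=$, they are matched among themselves, and $f^\star(1)-f^\star(2)$ rises by about $2\delta$.

Take $m\approx R$. The algorithm sees the matching only if it remembers about $R^2$ samples at once. Since the light mass is about $1/R$, the heavy potentials respond only after about $R$ renewals of this memory. The total is $R^3$ samples.

## 4 Convergence analysis

We state the lower bound for online Sinkhorn, then its converse, and then compare with the batch method. Proofs are in Appendix A.

### 4.1 Online Sinkhorn

**Proposition 1.** *Consider the instances of §3 and an online estimator $\hat f$ with budget $(N,k)$, where*
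$$N\le18\,m\,\varepsilon^2R^2,\qquad k\le R.$$
*Then, on at least one of $(\alpha,\beta^=)$ and $(\alpha,\beta^{\ne})$,*
$$\mathbb E\|\hat f-f^\star\|_{\rm var}\ \ge\ \delta-7\varepsilon .$$
*For $m=\lceil R\rceil$, this applies to every $N\le\varepsilon^2e^{3(1-2\delta)/\varepsilon}$.*

The schedule may depend on $\varepsilon,\delta,m$ and $N$, and need not be monotone. The error already appears between the two heavy points, which carry almost all the mass.

For the sup-norm cost in dimension $d\ge3$, we may take $m=\min(2^{d-3},\lceil R\rceil)$. The bound then applies up to $\varepsilon^2R^2\min(2^d,R)$ samples. This threshold grows exponentially with the dimension until $d$ is of order $1/\varepsilon$.

For the upper bounds, let $\mathcal N$ be the number of balls of radius $1/(LN)$ needed to cover $\mathcal X$, and let $\ell\ge\log(N\mathcal N)$ with $N\ge3$. We write
$$\mathrm{err}=\|\hat f-f^\star\|_{\rm var}+\|\hat g-g^\star\|_{\rm var}.$$
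The letter $A$ denotes a sufficiently large universal constant.

**Proposition 2.** *Under Assumption 1, let $\alpha,\beta$ be arbitrary and suppose $A\ell^2M^{3/2}\le\sqrt N$. Run (1) for $T=\lceil M\log N\rceil$ steps, with $\eta_t=1$ and $n_t=\lfloor N/T\rfloor$. With probability at least $1-e^{-\ell}$, the last iterate satisfies*
$$\mathrm{err}\le A\,\varepsilon\,\ell^2\,\frac{e^{3/(2\varepsilon)}}{\sqrt N}.$$

This schedule is the randomized Sinkhorn algorithm of Mensch and Peyré, with a batch-size tuned to the budget. Smaller steps therefore do not improve the worst-case exponent.

### 4.2 Batch Sinkhorn

**Proposition 3.** *Under Assumption 1, let $\alpha,\beta$ be arbitrary and suppose $A\ell^2M\le\sqrt N$. With probability at least $1-e^{-\ell}$, the batch estimator satisfies*
$$\mathrm{err}\le A\,\varepsilon\,\ell^2\,\frac{e^{1/\varepsilon}}{\sqrt N}.$$

By Lemma 1 below, $\lceil M\log N\rceil$ full iterations from zero compute this estimator to within $2/N$. When $\delta$ is a fixed multiple of $\varepsilon$, the restriction $k\le R$ in Proposition 1 is thus sharp up to a factor of order $\log N$.

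**Proposition 4.** *Let $\mathcal X$ have two points, with cost $\mathbf 1_{x\ne y}$. For every estimator using $N$ samples of each marginal, there are $\alpha,\beta$ such that*
$$\mathbb E\|\hat f-f^\star\|_{\rm var}\ge\frac\varepsilon2\operatorname{arcsinh}\frac{e^{1/\varepsilon}}{16\sqrt N}.$$

### 4.3 Sample complexities

Take $\mathcal X=[0,1]^d$ with the sup-norm cost and $d=\lceil2/\varepsilon\rceil+3$. Consider the number of samples needed to ensure $\mathbb E[\mathrm{err}]\le\varepsilon$ for all marginals. For all sufficiently small $\varepsilon$, it obeys the following bounds.

| Method | Lower bound | Upper bound |
|---|---|---|
| Best online estimator with $k=0$ | $e^{-54}\varepsilon^2\,e^{3/\varepsilon}$ | $\lceil\varepsilon^{-9}e^{3/\varepsilon}\rceil$ |
| Batch Sinkhorn, or the best of all estimators | $10^{-4}\,e^{2/\varepsilon}$ | $\lceil\varepsilon^{-9}e^{2/\varepsilon}\rceil$ |

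The lower bounds follow from Proposition 1 with $\delta=9\varepsilon$ and from Proposition 4. For the upper bounds, $\mathcal N\le N^d$, so we take $\ell=(d+1)\log N=O(\varepsilon^{-2})$. Propositions 2 and 3 give $\mathrm{err}=O(\varepsilon^{3/2})$ outside an event of probability $e^{-\ell}$, and $\mathrm{err}\le4$ always.

## 5 Conclusion

At accuracy $\varepsilon$, the worst-case sample exponent is $3$ for online Sinkhorn and $2$ for batch Sinkhorn. Tuning the schedule in advance and averaging do not close this gap.

The lower bound concerns potentials, at finite sample sizes, on instances that depend on $\varepsilon$. It does not address the asymptotic variance on a fixed instance, or the estimation of the transport cost alone. Data-dependent schedules and momentum also fall outside its scope.

## A Proofs

In this appendix all potentials are divided by $\varepsilon$. Thus $T_\rho h=-\log\int Ke^h\,d\rho$ and $\|T_\rho h\|_{\rm var}\le\log M$. The proof of Proposition 1 does not depend on §A.1.

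### A.1 Useful lemmas

**Lemma 1** (Birkhoff, 1957). *Each $T_\rho$ contracts $\|\cdot\|_{\rm var}$ by a factor at most $\frac{M-1}{M+1}\le e^{-1/M}$.*

**Lemma 2** (after Khas'minskii, 1959). *Let $(Z_t)$ be a Markov chain with kernel $P$. Let $\xi\ge0$ satisfy $G:=\sum_{t<T}P^t\xi\le\gamma<1$ everywhere. Then*
$$\mathbb E_z\prod_{t<T}(1+\xi(Z_t))\le1+\frac{G(z)}{1-\gamma}.$$

*Proof.* Expand the product. By the Markov property, the terms with $i\ge1$ factors have total expectation at most $G(z)\gamma^{i-1}$. ∎

We use two standard tail bounds.

- If $n$ i.i.d. nonnegative variables have mean $1$ and second moment at most $s$, their average is below $1/2$ with probability at most $e^{-n/(8s)}$ (Maurer, 2003).
- Suppose a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $V$. Its final value is $O(\sqrt{Vx}+Bx)$ in absolute value with probability at least $1-2e^{-x}$ (Freedman, 1975).

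**The Markov chain of a plan.** Given any marginals $(\alpha,\beta)$, let $\mathcal Z$ be the disjoint union of two copies of $\mathcal X$, called *sides*. Let $(\nu,h^\star)$ equal $(\alpha,f^\star)$ on the first side and $(\beta,g^\star)$ on the second. Set $p(z,z')=K(z,z')e^{h^\star(z)+h^\star(z')}$ for points on opposite sides, and $p=0$ otherwise.

Then $P(z,dz')=p(z,z')\nu(dz')$ is a Markov kernel that exchanges $\alpha$ and $\beta$. Its $t$-step density $p_t$ is symmetric. On the first side, define
$$b(x)=\frac{e^{f^\star(x)}}{\int e^{f^\star}d\alpha},\qquad \lambda(x)=\frac{e^{f^\star(x)}}M\int e^{g^\star}d\beta,$$
and define $b,\lambda$ symmetrically on the second side. Since $1/M\le K\le1$, for $z,z'$ on opposite sides we have
$$\frac1M\le\lambda\le1,\qquad b\le M,\qquad \lambda(z)b(z')\le p(z,z')\le M\lambda(z)b(z'). \tag{2}$$
By symmetry of $p$, also $p(z,\cdot)\le Mb(z)\le M^2$.

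The next lemma replaces the crude contraction estimate in both upper bounds. Its proof uses the classical splitting of a kernel along a minorization (Nummelin, 1984).

**Lemma 3.** *For all $T\ge1$ and $z,y\in\mathcal Z$,*
$$\text{(a)}\quad\sum_{t<T}P^tb(z)\le T+2M,\qquad\qquad\text{(b)}\quad\sum_{t=1}^Tp_t(z,y)\le Mb(y)+T+2M.$$

*Proof.* (a) On the first side, (2) gives $P^2(x,\cdot)\ge\lambda(x)\tau$, where $\tau=\int b(y)P(y,\cdot)\,d\beta(y)$ is a probability measure. The function $H=\sum_{i\ge0}(P^2-\lambda\otimes\tau)^i1$ takes values in $[1,M]$ and satisfies
$$H=1+P^2H-\lambda\,\tau(H).$$
Integrating against $\alpha$ gives $\tau(H)\int\lambda\,d\alpha=1$, so $\lambda\,\tau(H)=b$. The same construction on the second side yields $b=1+P^2H-H$ on all of $\mathcal Z$. The sum in (a) now telescopes.

(b) Let $J(z,dz')=\lambda(z)b(z')\nu(dz')$, restricted to opposite sides, and let $Q=P-J\ge0$. Since $Q1=1-\lambda$, we have $\sum_iQ^i\lambda\le1$. Apply the identity
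$$P^{t-1}=Q^{t-1}+\sum_{i=0}^{t-2}Q^iJP^{t-2-i}$$
to $p(\cdot,y)$. By (2) and the symmetry of the densities,
$$p_t(z,y)\le Mb(y)\,Q^{t-1}\lambda(z)+\sum_{i=0}^{t-2}Q^i\lambda(z)\,P^{t-1-i}b(y).$$
Sum over $t$ and use (a). ∎

### A.2 Proof of Proposition 1

Write $F=f^\star(1)-f^\star(2)$ and $\hat F=\hat f(1)-\hat f(2)$. Superscripts $=$ and $\ne$ indicate the instance. We show that the two values of $F$ are far apart, and that the two values of $\hat F$ can be coupled to be close.

#### A.2.1 The true potentials

**Lemma 4.** $F^=-F^{\ne}\ge2\delta/\varepsilon-11$.

*Proof.* Each instance is invariant under relabeling the light points. It is also invariant under exchanging the marginals while swapping $1\leftrightarrow2$, and swapping $I\leftrightarrow I'$ in the case $\ne$. By uniqueness, we may normalize the potentials so that the following holds. The measure $e^{f^\star}\alpha$ gives masses $a,a'$ to the points $1,2$, the measure $e^{g^\star}\beta$ gives them masses $a',a$, and each spreads a total mass $w$ uniformly over its light points.

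The marginal constraints read
$$a(a'+\kappa a+qw)=a_+,\qquad a'(a+\kappa a'+qw)=a_-,\qquad w\big(q(a+a')+\bar\kappa w\big)=\mu. \tag{3}$$
Here $\bar\kappa=\kappa$ in the case $\ne$, and $\bar\kappa=\kappa+(1-\kappa)/m\ge1/m$ in the case $=$. In both cases $F=\log(a/a')-\log(a_+/a_-)$. Subtracting the first two equations gives
$$\kappa(a^2-a'^2)+qw(a-a')=\mu/2, \tag{4}$$
so $a>a'$.

*Case $\ne$.* Adding the first two equations and using $qw(a+a')\le\mu$ gives $(a+a')^2\ge1-2\mu\ge1/2$. Hence $\kappa w^2\le2R\mu^2=\mu/36$, and so $qw(a+a')\ge35\mu/36$. By (4), $(a-a')/(a+a')\le18/35$. Thus $a/a'<4$.

*Case $=$.* Now $w^2\le m\mu\le1$, and (4) gives $\kappa a^2+qa\ge\mu/2=q^2/(144\kappa)$. The number $x=\kappa a/q$ therefore satisfies $x^2+x\ge1/144$, so $x\ge1/145$. Since $aa'\le1/2$, we get $a/a'\ge2a^2\ge2e^{2\delta/\varepsilon}/145^2$.

The claim follows because $\log(2\cdot145^2)<11$. ∎

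#### A.2.2 Reduction to three types

Each sample $x$ has a *type* $\bar x\in\{1,2,*\}$, where $*$ means light. A light sample also has an independent uniform label in $\{1,\dots,m\}$. We couple the two runs by giving them the same types and labels.

Define $u_t(*)$ and $v_t(*)$ by evaluating (1) at an extra light point that carries no mass. The *state* consists of the six values of $u_t,v_t$ on $\{1,2,*\}$. In both runs it evolves by an update of the form
$$v^+(z)=(1-\eta)v(z)+\frac\eta n\sum_{j=1}^n\omega_j\frac{\bar K(z,\bar x_j)}{u(\bar x_j)},\qquad 
\bar K=\begin{pmatrix}1&\kappa&q\\ \kappa&1&q\\ q&q&\kappa\end{pmatrix}, \tag{5}$$
and symmetrically for $u^+$. The factors $\omega_j$ lie in $(0,1]$ and equal $1$ on heavy samples.

In the run $\ne$, all factors equal $1$. In the run $=$, a light sample $x_j$ has factor $e^{-\psi^u_t(x_j)}$, where
$$\psi^u_t(i)=\log\frac{u_t(i)}{u_t(*)}\ge0\qquad(i\in I).$$
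Light samples $y_j$ have the analogous factor $e^{-\psi^v_t(y_j)}$.

Below, $c$ always denotes a heavy point. Since $q^2\le\kappa$, we have $q\bar K(c,\cdot)\le\bar K(*,\cdot)$. Every state reached from $(1,1)$ by updates (5) therefore satisfies
$$q\,u(c)\le u(*),\qquad q\,v(c)\le v(*). \tag{6}$$

Fix such a state and a step $(\eta,n)$. The *share* of a term of (5) is that term divided by $v^+(z)$. Let $N_c$ count the $x_j$ equal to $c$, and define
$$\chi_c=\frac{\eta q}{(1-\eta)u(*)v(c)}\in[0,\infty],\qquad s^x=\sum_{c=1,2}\min\Big(\frac{\chi_c}n,\frac1{1+N_c}\Big),$$
$$\sigma^x=s^x\cdot\#\{j:x_j\text{ is light}\},\qquad \rho^u=1-\frac{(1-\eta)u(*)}{u^+(*)}.$$
Thus $\rho^u$ is the fraction of $u(*)$ that the step renews. Define $s^y,\sigma^y,\rho^v$ symmetrically.

The next lemma says that light samples can influence the heavy points only as fast as the memory they read from is erased. It holds for every step-size and batch-size.

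**Lemma 5.** *A light sample $x_j$ has share at most $s^x$ in $v^+(c)$ and at most $Rs^x$ in $v^+(*)$. Moreover, in expectation over the batch,*
$$\mathbb E\sigma^x\le36\mu\,\mathbb E\rho^u=\frac{\mathbb E\rho^u}{2R}.$$
*The symmetric statements also hold.*

*Proof.* Put $w_0=\eta q/(n\,u(*))$. A light sample contributes at most $w_0$ to $v^+(c)$. By (6), a sample equal to $c$ contributes at least $w_0$. The light share is therefore at most
$$\frac{w_0}{(1-\eta)v(c)+(1+N_c)w_0}\le\min\Big(\frac{\chi_c}n,\frac1{1+N_c}\Big).$$
The contribution of that sample to $v^+(*)$ is $\kappa/q$ times its contribution to $v^+(c)$, and $v^+(*)\ge q\,v^+(c)$. This gives the factor $\kappa/q^2=R$.

Given that $x_j$ is light, $N_c$ is binomial with parameters $n-1$ and $\alpha(c)\ge1/3$. The conditional mean of $1/(1+N_c)$ is then at most $3/n$. Hence
$$\mathbb E\sigma^x\le3\mu\sum_c\min(\chi_c,1).$$

Let $N'_c$ count the $y_j$ equal to $c$. Each contributes $\eta q/(n\,v(c))$ to $u^+(*)$. For $\eta<1$ this gives
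$$\rho^u\ge\frac{\chi_cN'_c/n}{1+\chi_cN'_c/n}\ge\frac{N'_c}n\cdot\frac{\chi_c}{1+\chi_c}.$$
So $\mathbb E\rho^u\ge\frac16\min(\chi_c,1)$ for each $c$. This also holds for $\eta=1$, where $\rho^u=1$. Combining the two bounds proves the lemma. ∎

#### A.2.3 Coupling the two runs

Let $D$ be the largest of $|\log(u^=_t(c)/u^{\ne}_t(c))|$ and $|\log(v^=_t(c)/v^{\ne}_t(c))|$ over $t\le T$ and $c\in\{1,2\}$.

**Lemma 6.** $\mathbb ED\le144\,\mu^2N/(m\varepsilon^2)$.

*Proof.* We pass from one run to the other one step at a time, as in Lindeberg's replacement method. For $0\le r<T$ and $\zeta\in[0,1]$, define a trajectory $S^{r,\zeta}$ as follows. It follows the run $=$ up to time $r$. At step $r$ it uses the factors $e^{-\zeta\psi_r}$. At later steps it uses factors $1$.

Then $S^{0,0}$ is the run $\ne$, $S^{r,1}=S^{r+1,0}$, and $S^{T-1,1}$ is the run $=$. Using the quantities of the run $=$ at step $r$, put
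$$\Delta_r=s^x_r\sum_{x_j\text{ light}}\psi^u_r(x_j)+s^y_r\sum_{y_j\text{ light}}\psi^v_r(y_j).$$

*Step 1: a perturbation is not amplified.* Fix $r,\zeta$, and write $\partial$ for the derivative in $\zeta$ along $S^{r,\zeta}$. Let $H_t$ be the largest of $|\partial\log u_{t'}(c)|$ and $|\partial\log v_{t'}(c)|$ over $t'\le t$ and both $c$. Let
$$U_t=\big(|\partial\log u_t(*)|-H_t\big)_+,\qquad V_t=\big(|\partial\log v_t(*)|-H_t\big)_+ .$$
The logarithmic derivative of a sum is the share-weighted average of those of its terms. Lemma 5 thus gives $H_{r+1}\le\Delta_r$ and $U_{r+1}+V_{r+1}\le R\Delta_r$. For $t\ge r+1$, with $\sigma$ and $\rho$ evaluated along $S^{r,\zeta}$, it gives
$$\begin{aligned}
H_{t+1}&\le H_t+\sigma^x_tU_t+\sigma^y_tV_t,\\
U_{t+1}&\le(1-\rho^u_t)U_t+R\sigma^y_tV_t,\\
V_{t+1}&\le(1-\rho^v_t)V_t+R\sigma^x_tU_t.
\end{aligned}$$
The increment of $H_t+(U_t+V_t)/R$ is therefore at most
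$$(2\sigma^x_t-\rho^u_t/R)\,U_t+(2\sigma^y_t-\rho^v_t/R)\,V_t .$$
The batch at step $t$ is independent of the past, so by Lemma 5 this has nonpositive conditional mean. Hence $\mathbb EH_T\le2\,\mathbb E\Delta_r$. Integrating in $\zeta$ and summing over $r$ gives
$$\mathbb ED\le2\sum_r\mathbb E\Delta_r. \tag{7}$$

*Step 2: each sample has a bounded lifetime.* All quantities now refer to the run $=$. Let $\bar\psi^u_r=\frac1m\sum_{i\in I}\psi^u_r(i)$, and define $\bar\psi^v_r$ likewise. The labels at step $r$ are independent of the types and of the past, so Lemma 5 gives
$$\mathbb E\Delta_r=\mathbb E[\sigma^x_r\bar\psi^u_r+\sigma^y_r\bar\psi^v_r]\le36\mu\,\mathbb E[\rho^u_r\bar\psi^u_r+\rho^v_r\bar\psi^v_r]. \tag{8}$$

For a light sample $y$ drawn before step $r$, let $\pi_r(y)\in[0,1]$ be the fraction of $u_r(*)$ that it contributes. Its contribution at its own location is $M$ times larger than at $*$, and at other light points it is the same as at $*$. By subadditivity of $x\mapsto\log(1+x)$,
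$$\bar\psi^u_r\le\frac1m\sum_y\log\big(1+M\pi_r(y)\big).$$
Also $\pi_{r+1}(y)=(1-\rho^u_r)\pi_r(y)$. Since $\log(1+M\pi)/\pi$ decreases in $\pi$, summing over the steps after the arrival of $y$ gives
$$\sum_r\rho^u_r\log\big(1+M\pi_r(y)\big)\le\int_0^1\frac{\log(1+M\pi)}\pi\,d\pi\le2+\frac{\log^2M}2\le\frac1{\varepsilon^2}.$$
The expected number of light samples $y$ is at most $\mu N$. Therefore $\sum_r\mathbb E[\rho^u_r\bar\psi^u_r]\le\mu N/(m\varepsilon^2)$, and likewise for $v$. Inserting this in (8) and (7) proves the lemma. ∎

#### A.2.4 Averaging and full iterations

After either kind of averaging, the log-ratios between the two runs at the heavy points are still bounded by $D$.

Every scaling function $v$ produced by the estimator satisfies $q\,v(c)\le v(y)$ for all light $y$, and $\|\log v\|_{\rm var}\le1/\varepsilon$. Indeed, constants and sections of $K$ have both properties, and positive combinations and geometric means preserve them. The same holds for $u$.

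Consider a full update of $u(c)$. Among all $N'\le N$ samples of $\beta$, let $B_*$ be light and $B_c$ be equal to $c$. Each light sample contributes no more than a sample equal to $c$. In either run, the update therefore equals its heavy part times a factor in $[1,1+B_*/B_c]$, where $0/0=0$. The heavy part does not increase the largest log-ratio at the heavy points. So that log-ratio grows by at most $B_*/B_c$.

Conditioning on one sample being light, as in Lemma 5, gives
$$\mathbb E\Big[\frac{B_*}{B_c};\,B_c\ge1\Big]\le6\mu,\qquad \mathbb P(B_*\ge1,\ B_c=0)\le N'\mu\Big(\frac23\Big)^{N'-1}\le\frac{4\mu}3 .$$
There are four choices of a marginal and a heavy point. If one of the four exceptional events occurs, we use $|\hat F^=-\hat F^{\ne}|\le2/\varepsilon$. Altogether,
$$\mathbb E|\hat F^=-\hat F^{\ne}|\le2\,\mathbb ED+48k\mu+\frac{32\mu}{3\varepsilon}\le1+\frac23+\frac4{27}<2 .$$
Here we used Lemma 6, the budget conditions, and $R\ge e^{1/(2\varepsilon)}\ge1/\varepsilon$. By Lemma 4 and the triangle inequality,
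$$\mathbb E|\hat F^=-F^=|+\mathbb E|\hat F^{\ne}-F^{\ne}|\ge2\delta/\varepsilon-13 .$$
Multiplying by $\varepsilon/2$ proves Proposition 1. ∎

### A.3 Proof of Proposition 2

**Reduction to two points.** Let $\hat h$ denote the pair of estimates, seen as a function on $\mathcal Z$. It suffices to show that, for fixed $z,z'$ on the same side,
$$|(\hat h-h^\star)(z)-(\hat h-h^\star)(z')|\lesssim\ell^2M^{3/2}/\sqrt N\quad\text{with probability }1-O(e^{-3\ell}). \tag{9}$$
Indeed, fix $z'$ on each side and let $z$ range over the $\mathcal N$ centers of the cover. The total failure probability is $O(\mathcal Ne^{-3\ell})\le e^{-\ell}$ when $A$ is large. Soft $C$-transforms are $L/\varepsilon$-Lipschitz, so passing from the centers to $\mathcal X$ costs $O(1/(\varepsilon N))=O(M/N)$.

**Starting from the solution.** By Lemma 1, starting the run from $h^\star$ instead of $0$ changes the output by at most $(\log M)/N$ in variation norm on each side. We may thus start from $h^\star$.

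Write $n=\lfloor N/T\rfloor$. The error $\varphi_t=\hat h_t-h^\star$ obeys $\varphi_0=0$ and
$$e^{-\varphi_{t+1}(z)}=\frac1n\sum_jp(z,z_j)e^{\varphi_t(z_j)},$$
where the $z_j$ are the samples of step $t$ on the side opposite to $z$. Put $r_t(z)=\frac1n\sum_jp(z,z_j)$. Let $\theta=c_0\sqrt{n/(MT)}$ for a small universal $c_0>0$. Then $1/\theta\lesssim\ell M^{3/2}/\sqrt N$, and $\theta\ge1$ when $A$ is large.

The maps $x\mapsto x^{\pm\theta}$ are convex, so Jensen's inequality gives
$$e^{\pm\theta\varphi_{t+1}(z)}\le r_t(z)^{\mp\theta-1}\,\frac1n\sum_jp(z,z_j)e^{\mp\theta\varphi_t(z_j)}.$$
Define $W_0^\pm=1$ and
$$W^\pm_{t+1}(z)=\mathbf 1_{r_t(z)\ge1/2}\;r_t(z)^{\mp\theta-1}\,\frac1n\sum_jp(z,z_j)W^\mp_t(z_j).$$
Let $\Omega$ be the event that $r_t\ge1/2$ at all samples of step $t+1$ for each $t<T-1$, and that $r_{T-1}\ge1/2$ at the two test points. On $\Omega$, we have $e^{\pm\theta\varphi_T}\le W_T^\pm$ at the test points. The lower-tail bound of §A.1 gives
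$$\mathbb P(\Omega^c)\le4Ne^{-n/(8M^2)}=O(e^{-3\ell}).$$

**One step.** Fix $z$. Write $s=Mb(z)$, $r=r_t(z)$, $X=r-1$ and $\iota=\mp\theta-1$. Then $0\le p(z,\cdot)\le s$, $s\ge1$, and $\theta^2s/n\le c_0^2$.

For $r\ge1/2$ we have $|\log r|\le2|X|$, and Taylor's formula gives
$$r^\iota\le1+\iota X+\tfrac12(4\theta X)^2e^{8\theta|X|}\le\iota X+\cosh(12\theta X).$$
The last step uses $x^2e^{2x}/2\le\cosh(3x)-1$ for $x\ge0$. The final expression is nonnegative for every real $X$.

The variables $p(z,z_j)-1$ are centered, are bounded by $s$ in absolute value, and have variance at most $s$. Hence $|\mathbb E[X\mid z_1]|\le s/n$, and $\mathbb E[e^{aX}\mid z_1]\le e^{(|a|+a^2)s/n}$ whenever $|a|s\le n$. For small $c_0$ it follows that
$$\mathbb E[\mathbf 1_{r\ge1/2}\,r^\iota\mid z_1]\le1+\xi(z),\qquad \xi=314\,\theta^2Mb/n .$$

**Iteration.** The batch at step $t$ is independent of the functions $W_t^\pm$. Therefore $w_t=\max_\pm\mathbb EW_t^\pm$ satisfies $w_{t+1}\le(1+\xi)Pw_t$. By Lemma 3(a) and $T\ge M$,
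$$\sum_{t<T}P^t\xi\le942\,c_0^2\le1/2 .$$
Lemma 2 gives $w_T\le2$. By Markov's inequality, $|\varphi_T|\le3\ell/\theta$ at both test points with probability $1-O(e^{-3\ell})$. This proves (9). ∎

### A.4 Proof of Proposition 3

Fix $z,z'$ on the same side, and let $F(\alpha,\beta)=h^\star(z)-h^\star(z')$. We first bound the effect of deleting one sample.

**Lemma 7.** *Let $\alpha$ be arbitrary and $\beta=\frac1n\sum_i\delta_{y_i}$, with $n\ge2$ and $n/\log n$ at least a large universal multiple of $M^2$. Let $\beta^{-j}$ be the empirical measure without $y_j$, and let $D_j=F(\alpha,\beta^{-j})-F(\alpha,\beta)$. Then*
$$\max_j|D_j|\lesssim\frac{M^2\log n}n,\qquad\Big|\frac1n\sum_jD_j\Big|+\frac1n\sum_jD_j^2\lesssim\frac{M^2\log^2n}{n^2}.$$

*Proof.* Use the chain $P$ of $(\alpha,\beta)$, and set
$$T=\lceil3M\log n\rceil,\qquad \xi_j=\frac{p(\cdot,y_j)}n,\qquad P_j=P-\xi_j\otimes\delta_{y_j},\qquad G_j=\sum_{t<T}P^t\xi_j .$$
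By Lemma 3(b),
$$\xi_j\le G_j\le\gamma_j:=\frac{Mb(y_j)+T+2M}n\le\frac1{12}.$$

Run simultaneous Sinkhorn iterations from $h^\star$, with second marginal $\beta-\delta_{y_j}/n$. The missing normalization only adds constants on each side. Let $V_t$ be the iterate minus $h^\star$, with the sign reversed on the second side. By Lemma 1,
$$D_j=\pm\big(V_T(z)-V_T(z')\big)+O(n^{-2}), \tag{10}$$
where the sign depends only on the side of the test points.

We have $e^{-V_{t+1}}=P_je^{-V_t}$ on the first side. On the second side, where $\xi_j=0$, we have $e^{V_{t+1}}=P_je^{V_t}$. Cauchy–Schwarz gives $(P_je^{V_t})(P_je^{-V_t})\ge(1-\xi_j)^2$. By induction, on both sides,
$$e^{-V_T}\le P_j^T1,\qquad e^{V_T}\le B^T1,\qquad\text{where }B=(1-\xi_j)^{-2}P_j .$$

For the lower bound on $V_T$, put $a=1-P_j^T1=\sum_{t<T}P_j^t\xi_j$, so that $V_T\ge a$. The identity
$$P^t=P_j^t+\sum_{i<t}P_j^i(\xi_j\otimes\delta_{y_j})P^{t-1-i}$$
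gives $G_j\le a(1+\gamma_j)$. Hence $V_T\ge(1-\gamma_j)G_j$.

For the upper bound, note that $B1-1=\xi_j/(1-\xi_j)\le(1+2\gamma_j)\xi_j$ and $B\le(1+6\xi_j)P$. Telescoping and applying Lemma 2 to $6\xi_j$ gives
$$V_T\le B^T1-1\le\frac{1+2\gamma_j}6\Big(\mathbb E_\cdot\prod_{t<T}(1+6\xi_j(Z_t))-1\Big)\le\frac{1+2\gamma_j}{1-6\gamma_j}\,G_j .$$
Together, the two bounds yield
$$|V_T-G_j|\le16\gamma_jG_j. \tag{11}$$

For any function $\phi$, the sum $\sum_jG_j(z)\phi(y_j)$ is the expected total of $\phi$ over the visits of the chain to the second side at times $1,\dots,T$. Taking $\phi=1$ shows that $\sum_jG_j(z)=\sum_jG_j(z')\le T$. Taking $\phi=b$ and using Lemma 3(a) then gives
$$\sum_jG_j(z)^2\le\sum_j\gamma_jG_j(z)\le\frac{(M+T)(T+2M)}n\le\frac{6T^2}n .$$
Insert (11) in (10). The leading terms cancel in $\sum_jD_j$, and the last display bounds both the remainders and the squares. Finally, $|D_j|\lesssim\gamma_j\lesssim M^2\log n/n$. ∎

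**From deletions to concentration.** Let $\hat\beta_n$ be the empirical measure of the first $n$ terms of an i.i.d. sequence $(y_i)$ of law $\beta$, and let $F_n=F(\alpha,\hat\beta_n)$. By Lemma 1 applied to the fixed-point equations,
$$|F_n-F(\alpha,\beta)|\le M\,\|T_{\hat\beta_n}g^\star-T_\beta g^\star\|_{\rm var}.$$
The right side tends to $0$ almost surely, by the law of large numbers and equicontinuity.

Given $\hat\beta_n$ and $(y_i)_{i>n}$, the measure $\hat\beta_{n-1}$ is obtained by deleting a uniformly chosen sample. For $N'>N$, read the sum
$$F_N-F_{N'}=\sum_{n=N+1}^{N'}(F_{n-1}-F_n)$$
in decreasing order of $n$. By Lemma 7, it is a martingale plus a drift of size $O(M^2\ell^2/N)$. The martingale has total conditional variance $O(M^2\ell^2/N)$ and increments $O(M^2\ell/N)$.

Apply Freedman's inequality with $x=3\ell$ and let $N'\to\infty$. Since $M\le\sqrt N$, we obtain
$$|F(\alpha,\hat\beta_N)-F(\alpha,\beta)|\lesssim\ell^2M/\sqrt N$$
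with probability $1-O(e^{-3\ell})$.

The fixed marginal was arbitrary. We may therefore condition on $\hat\beta_N$ and replace $\alpha$ by $\hat\alpha_N$ in the same way. This gives (9) with $M$ in place of $M^{3/2}$, and the covering argument of §A.3 completes the proof. ∎

### A.5 Proof of Proposition 4

We use Le Cam's two-point method. Let $\gamma=1/(8\sqrt N)$, $\alpha=(\frac12+\gamma,\frac12-\gamma)$ and $\beta=(\frac12-\gamma,\frac12+\gamma)$. As in (3), without light points,
$$aU_1=\tfrac12+\gamma,\qquad a'U_2=\tfrac12-\gamma,\qquad\text{where }U_1=a'+\kappa a,\quad U_2=a+\kappa a'.$$
Subtracting gives $\kappa(a^2-a'^2)=2\gamma$. Adding gives $U_1U_2\le2aa'+\kappa(a^2+a'^2)=1$. So $F=f^\star(1)-f^\star(2)=\log(U_2/U_1)$ satisfies
$$\sinh F=\frac{(1-\kappa^2)(a^2-a'^2)}{2U_1U_2}\ge\frac{M\gamma}2=\frac M{16\sqrt N}.$$

Replacing $\gamma$ by $-\gamma$ replaces $F$ by $-F$. The Kullback–Leibler divergence between the two laws of the $2N$ samples is
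$$4N\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{16N\gamma^2}{1-2\gamma}\le\frac13 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. Every estimator $\hat F$ thus satisfies
$$\mathbb E_\gamma|\hat F-F|+\mathbb E_{-\gamma}|\hat F+F|\ge F .$$
Multiplying by $\varepsilon/2$ proves the proposition. ∎
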